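\documentclass[11pt]{article}

\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dom}{d_{\mathrm{OM}}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf An Elementary Proof of the Consistency\\ of Optimal Matching-based Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

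\begin{document}
\maketitle

\begin{abstract}
Khalifa recently proved that hierarchical clustering and Partitioning Around Medoids (PAM), applied to Optimal Matching distances, recover the components of a separated mixture of Markov chains with exponentially small error probability. That proof relies on the subadditive ergodic theorem, on Marton couplings, and on an $O(\sqrt{\log n/n})$ convergence rate for mean alignment scores. We give a short, self-contained proof that uses none of these. Its tools are Hoeffding's lemma and Fekete's lemma. It yields the same finite-sample theorems, with better exponents and without the minimum sample size previously required for PAM. The guarantees for the number of clusters and for hidden Markov models follow in the same way.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} Optimal Matching, edit distance, exact recovery, hierarchical clustering, $K$-medoids, mixtures of Markov chains, concentration inequalities.

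\medskip
\noindent\textbf{MSC2020 subject classifications:} Primary 62H30; secondary 60J10, 60E15.

\section{Introduction}
\label{sec:intro}

The Optimal Matching (OM) distance between two categorical sequences is the least cost of editing one into the other. In sequence analysis, the matrix of these distances is routinely passed to hierarchical clustering or to Partitioning Around Medoids (PAM). Khalifa~\cite{khalifa} justified this practice for $N$ sequences of length $n$ drawn from a finite mixture of Markov chains. The normalized distances have deterministic limits. If the limits between components exceed those within components by a margin $\eta>0$, both algorithms return the true partition outside an event of exponentially small probability \cite[Theorems~3.3 and~3.7]{khalifa}.

The proof in~\cite{khalifa} has three probabilistic parts. The limits are constructed from Kingman's theorem, an ergodicity argument and a change of measure. Fluctuations are controlled by an inequality of Paulin~\cite{paulin}, which rests on Marton couplings. Finally, the bias within a component is shown to be $O(\sqrt{\log n/n})$. This last part is the heaviest. It converts OM into an alignment score, adapts the partition-counting proof of Houdr\'e and Kerchev~\cite{houdre} to that score, and uses a coupling to handle the initial laws.

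\textbf{Contributions.} We prove both recovery theorems, including their finite-sample bounds, from a single lemma established by induction on $n$ (Lemma~\ref{lem:lip}).

The main point is that no rate of convergence is needed. We work with the margin $\eta_n$ between the \emph{mean} distances at horizon $n$, and bound the error probability in terms of $\eta_n$. We also reveal the two sequences of a pair one after the other, instead of treating them as a product chain. This doubles the exponent in the concentration inequality. With that factor to spare, the bounds of~\cite{khalifa} follow as soon as $\eta_n\ge 3\eta/4$, and Fekete's lemma guarantees this for large $n$ (Theorems~\ref{thm:HC} and~\ref{thm:PAM}).

The analysis of PAM also becomes shorter. In a swap, what the new medoid saves pays for what the old medoid loses. Counting the two together removes the condition $N\ge N_0$ of~\cite{khalifa}. We do not reprove the convergence rate itself, which is a separate result of that paper.

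\textbf{Related Work.} The closest work is~\cite{khalifa}, which contains the only earlier proof of these theorems known to us. We take from it the model, the notation, the union bound around finite-horizon means, the choice of the swap for PAM, and the deterministic analysis of the estimator of the number of clusters. The margin $\eta_n$ appears there in the simulations.

The use of Fekete's lemma for mean alignment scores goes back to Chv\'atal and Sankoff~\cite{chvatal}. Arratia and Waterman~\cite{arratia} combined subadditivity with the Azuma--Hoeffding inequality, and~\cite{lember2018} treats pairwise Markov chains. The rate argument that we avoid is due to Alexander~\cite{alexander}. It was simplified by Rhee~\cite{rhee} and extended in~\cite{lember2012,houdre}.

The estimates of Lemma~\ref{lem:lip} are not new. The exponential bound is a case of Paulin's inequality~\cite{paulin}, and cutting the chain into blocks of one mixing time is his idea. Our proof is an inductive form of the martingale method~\cite{mcdiarmid}, with contraction in total variation in place of a coupling, in the spirit of \cite[Section~23.2]{douc}. On the clustering side, the deterministic argument for linkages is classical; see \cite[Proposition~3]{marti}. Recovery results for other distances between samples can be found in~\cite{wang,gasser}.

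\textbf{Outline.} Section~\ref{sec:OM} states the probabilistic estimates, and Section~\ref{sec:clustering} the clustering theorems. Section~\ref{sec:HMM} carries them over to hidden Markov models. Section~\ref{sec:proofs} contains the proofs. The two main theorems do not depend on Sections~\ref{ssec:K} and~\ref{sec:HMM}.

\section{The Optimal Matching Distance}
\label{sec:OM}

\subsection{Strings and Edit Operations}

\begin{definition}[OM distance]
Let $\Sigma$ be a finite alphabet. A string over $\Sigma$ may be edited by replacing a letter $a$ by $b$, by inserting $a$, or by deleting $a$, at non-negative costs $c_{\mathrm{sub}}(a,b)$, $c_{\mathrm{ins}}(a)$ and $c_{\mathrm{del}}(a)$. The \emph{OM distance} $\dom(x,y)$ is the least total cost of a sequence of edits turning $x$ into $y$.
\end{definition}

\begin{assumption}[Symmetric cost scheme]
\label{ass:cost}
The cost $c_{\mathrm{sub}}$ is symmetric, $c_{\mathrm{ins}}=c_{\mathrm{del}}$, and $M:=\max_{a,b}c_{\mathrm{sub}}(a,b)$ is positive.
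\end{assumption}

This assumption is in force throughout. It holds for all the metric cost schemes of~\cite{khalifa}. The function $\dom$ is non-negative and vanishes on the diagonal. It is symmetric, since edits can be reversed at the same cost. We need only two further properties:
\begin{align}
|\dom(x,y)-\dom(x',y)|&\le M\,\dH(x,x'),\label{eq:lip}\\
\dom(xx',yy')&\le\dom(x,y)+\dom(x',y').\label{eq:sub}
\end{align}
In~\eqref{eq:lip}, $x$ and $x'$ have equal length and $\dH$ is the Hamming distance. The inequality holds because $\dH(x,x')$ substitutions turn either string into the other. In~\eqref{eq:sub}, juxtaposition denotes concatenation, and one edits the two parts separately.

\subsection{Convergence and Concentration for Markov Chains}

Let $\tau\ge1$ be an integer. We say that a transition matrix $P$ on a finite set $S$ \emph{mixes in $\tau$ steps} if it has a stationary law $\pi$ with $\|P^\tau(a,\cdot)-\pi\|_{\TV}\le1/4$ for all $a\in S$. An irreducible aperiodic matrix has this property for all $\tau$ from some least value $\tmix(P)$ onwards, its mixing time \cite[Chapter~4]{levin}.

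We write $\E_\mu f$ for the mean of $f(X_{1:n})$ when the chain starts from $X_1\sim\mu$. A function $f:S^n\to\R$ is \emph{$M$-Lipschitz} if $|f(x)-f(x')|\le M\,\dH(x,x')$ for all $x,x'$.

\begin{lemma}[Lipschitz functions of one chain]
\label{lem:lip}
Suppose that $P$ mixes in $\tau$ steps, and let $f:S^n\to\R$ be $M$-Lipschitz. For all initial laws $\mu,\nu$ and all $\lambda\in\R$,
\begin{enumerate}[label=(\roman*)]
\item $|\E_\mu f-\E_\nu f|\le2M\tau$;
\item $\E_\mu\, e^{\lambda(f-\E_\mu f)}\le\exp\bigl(\tfrac98\lambda^2M^2\tau n\bigr)$.
\end{enumerate}
\end{lemma}

Applying the lemma to each argument of $\dom$ in turn gives everything we need about a pair of sequences.

\begin{proposition}[The normalized OM distance]
\label{prop:pair}
Let $X,Y$ be independent Markov chains on $\Sigma$ with arbitrary initial laws. Suppose that their transition matrices $P,Q$ mix in $\tau$ steps, with stationary laws $\pi,\pi'$. Put $D_n:=\dom(X_{1:n},Y_{1:n})$ and $C:=36M^2\tau$. Then
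\begin{enumerate}[label=(\roman*)]
\item $\E[D_n]/n$ converges to $\gamma(P,Q):=\inf_{m\ge1}\E_{\pi,\pi'}[D_m]/m$;
\item $\PP\bigl(|D_n-\E D_n|\ge sn\bigr)\le2\exp(-4s^2n/C)$ for all $n\ge1$ and $s>0$.
\end{enumerate}
In particular, $D_n/n\to\gamma(P,Q)$ almost surely.
\end{proposition}

\section{Clustering Consistency}
\label{sec:clustering}

\subsection{The Mixture Model}

Fix $K\ge2$ irreducible aperiodic transition matrices $P_1,\dots,P_K$ on $\Sigma$, initial laws $\mu_1,\dots,\mu_K$, and positive weights $w_1,\dots,w_K$ of sum one. The labels $Z_1,\dots,Z_N$ are independent with law $(w_k)$. Given the labels, the observed strings $X_1,\dots,X_N\in\Sigma^n$ are independent, and $X_i$ follows the chain $(\mu_{Z_i},P_{Z_i})$. The non-empty classes $G_k:=\{i:Z_i=k\}$ form the true partition $\mathcal P^\star$. Write $\wmin:=\min_kw_k$ and
\[
\hat\gamma_n(i,j):=\frac{\dom(X_i,X_j)}n,\qquad
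\Gamma^{(n)}_{kk'}:=\E[\hat\gamma_n(1,2)\mid Z_1=k,Z_2=k'],\qquad
\Gamma_{kk'}:=\gamma(P_k,P_{k'}).
\]
The margins at horizon $n$ and in the limit are
\[
\eta_n:=\min_{k\ne k'}\Gamma^{(n)}_{kk'}-\max_k\Gamma^{(n)}_{kk},
\qquad
\eta:=\min_{k\ne k'}\Gamma_{kk'}-\max_k\Gamma_{kk}.
\]
Proposition~\ref{prop:pair}(i) shows that $\eta_n\to\eta$.

\begin{assumption}[Growth condition]
\label{ass:growth}
As $n\to\infty$, we have $N\to\infty$ and $(\log N)/n\to0$.
\end{assumption}

\begin{assumption}[Separation condition]
\label{ass:sep}
The limiting margin $\eta$ is positive.
\end{assumption}

Under Assumption~\ref{ass:sep}, fix $n_0\ge1$ such that $\eta_n\ge3\eta/4$ for all $n\ge n_0$, and put
\[
B:=\eta\sqrt{n_0},\qquad b_n:=B\sqrt{\frac{\log n}{n}}.
\]
The constant $B$ is determined by the component laws and the costs. In particular, it does not depend on the weights. For $n\ge2$ we have $4\log n>1$, so
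\begin{equation}
\label{eq:B}
b_n<\eta/2\quad\Longrightarrow\quad n>4n_0\log n>n_0\quad\Longrightarrow\quad\eta_n\ge3\eta/4.
\end{equation}
We also put
\[
C:=36M^2\max_k\tmix(P_k),\qquad C^\star:=36M^2\max_{k,k'}\tmix(P_k\otimes P_{k'}).
\]
Taking a marginal cannot increase total variation, so $C\le C^\star$. The constant $C^\star$ is that of~\cite{khalifa}. The universal factor is called $C_{\mathrm{Pau}}$ there, and $36$ is the value that Paulin's inequality gives for it.

\begin{lemma}[Uniform concentration]
\label{lem:uniform}
For $s>0$, let $\mathcal E(s)$ be the event that $|\hat\gamma_n(i,j)-\Gamma^{(n)}_{Z_iZ_j}|<s$ for all $i\ne j$. Then
\[
\PP\bigl(\mathcal E(s)^c\bigr)\le N^2\exp(-4s^2n/C).
\]
Moreover, there are numbers $u,v$ with $v-u=\eta_n-2s$ such that, on $\mathcal E(s)$,
\begin{equation}
\label{eq:uv}
\hat\gamma_n(i,j)<u\quad\text{if }Z_i=Z_j,\qquad\hat\gamma_n(i,j)>v\quad\text{if }Z_i\ne Z_j.
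\end{equation}
\end{lemma}

\subsection{Hierarchical Clustering}

\begin{definition}[Agglomerative clustering]
A \emph{bracketed linkage} assigns to disjoint non-empty sets $A,A'\subseteq\{1,\dots,N\}$ a number $L(A,A')$ lying between the minimum and the maximum of $\hat\gamma_n$ on $A\times A'$. Single, complete and average linkage are examples. Start from the singletons and repeatedly merge two blocks of least linkage, breaking ties arbitrarily. The partition with $K$ blocks obtained in this way is denoted by $\widehat{\mathcal P}^{L}$.
\end{definition}

\begin{theorem}[Consistency of hierarchical clustering]
\label{thm:HC}
Let $L$ be a bracketed linkage and let $N\ge K$.
\begin{enumerate}[label=(\roman*)]
\item For every $n$ with $\eta_n>0$,
\[
\PP\bigl(\widehat{\mathcal P}^{L}\ne\mathcal P^\star\bigr)\le N^2\exp\Bigl(-\frac{\eta_n^2\,n}{C}\Bigr)+K(1-\wmin)^N.
\]
\item Under Assumption~\ref{ass:sep}, for all $\varepsilon>0$ and $n\ge2$ with $b_n+\varepsilon<\eta/2$,
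\[
\PP\bigl(\widehat{\mathcal P}^{L}\ne\mathcal P^\star\bigr)\le N^2\exp\Bigl(-\frac{2\varepsilon^2n}{C^\star}\Bigr)+K(1-\wmin)^N.
\]
\end{enumerate}
Under Assumptions~\ref{ass:growth} and~\ref{ass:sep}, $\PP(\widehat{\mathcal P}^{L}=\mathcal P^\star)\to1$.
\end{theorem}

\subsection{\texorpdfstring{$K$}{K}-Medoids (PAM)}

\begin{definition}[PAM]
Given a set $\mathcal M\subseteq\{1,\dots,N\}$ of $K$ \emph{medoids}, the \emph{cost} of a point $i$ is $\min_{m\in\mathcal M}\hat\gamma_n(i,m)$. From any initial set, PAM exchanges a medoid with a non-medoid as long as some exchange strictly lowers the total cost. Assigning each point to a nearest final medoid gives the partition $\widehat{\mathcal P}^{\mathrm{PAM}}$.
\end{definition}

\begin{theorem}[Consistency of PAM]
\label{thm:PAM}
Let $N\ge K$.
\begin{enumerate}[label=(\roman*)]
\item For every $n$ with $\eta_n>0$,
\[
\PP\bigl(\widehat{\mathcal P}^{\mathrm{PAM}}\ne\mathcal P^\star\bigr)\le N^2\exp\Bigl(-\frac{\wmin^2\eta_n^2\,n}{4C}\Bigr)+K\exp\Bigl(-\frac{N\wmin^2}{2}\Bigr).
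\]
\item Under Assumption~\ref{ass:sep}, for all $r$ and $n\ge2$ with $b_n<r<\wmin\eta/16$,
\[
\PP\bigl(\widehat{\mathcal P}^{\mathrm{PAM}}\ne\mathcal P^\star\bigr)\le N^2\exp\Bigl(-\frac{2(r-b_n)^2n}{C^\star}\Bigr)+K\exp\Bigl(-\frac{N\wmin^2}{2}\Bigr).
\]
\end{enumerate}
Under Assumptions~\ref{ass:growth} and~\ref{ass:sep}, $\PP(\widehat{\mathcal P}^{\mathrm{PAM}}=\mathcal P^\star)\to1$.
\end{theorem}

\begin{remark}[Comparison of statements]
Together with the consistency assertions, Theorem~\ref{thm:HC}(ii) is \cite[Theorem~3.3 and Remark~3.4]{khalifa}, and Theorem~\ref{thm:PAM}(ii) contains \cite[Theorem~3.7]{khalifa}. The latter has $2K$ in place of $K$, and also requires $N\ge N_0:=\lceil16(\max_k\Gamma_{kk}+r)/(\wmin\eta)\rceil$. As in~\cite{khalifa}, no numerical value is claimed for $B$. Here such a value would require a bound on $n_0$. Parts~(i) do not involve $B$, and apply at any horizon where the means are separated.
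\end{remark}

\subsection{Selecting the Number of Clusters}
\label{ssec:K}

The guarantee for Khalifa's estimator of $K$ can also be proved without a rate. For $N\ge3$ and $i\ne j$, put
\[
x:=\frac{\log N}{n},\qquad\rho(i,j):=\max_{\ell\ne i,j}|\hat\gamma_n(i,\ell)-\hat\gamma_n(j,\ell)|.
\]
For $t\ge0$, let $\kappa(t)$ count the connected components of the graph joining $i$ and $j$ when $\rho(i,j)\le t$. The single-linkage merge heights of $\rho$ are $h_q:=\min\{t\ge0:\kappa(t)\le N-q\}$. The estimator is
\[
\hat K:=\kappa(a),\qquad a:=\max\Bigl\{\sqrt{h_{\lfloor N/2\rfloor}\,h_{N-1}},\ h_{N-1}\,x^{1/4}\Bigr\}.
\]
With $\psi(x):=\max\{2x^{1/8},\sqrt{2M}\,x^{3/16},Mx^{1/4}\}$, the three conditions of \cite[Theorem~3.8]{khalifa} are equivalent to the single inequality
\begin{equation}
\label{eq:Kcond}
\psi(x)<\eta-2b_n-2x^{3/8}.
\end{equation}

\begin{theorem}[Consistency of $\hat K$]
\label{thm:K}
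Under Assumption~\ref{ass:sep}, one can choose $n_0$, depending only on the component laws and the costs, so that for all $n\ge2$ and $N\ge3$ satisfying~\eqref{eq:Kcond},
\[
\PP(\hat K\ne K)\le N^2\exp\Bigl(-\frac{2x^{3/4}n}{C^\star}\Bigr)+K\bigl[(1-\wmin)^N+N(1-\wmin)^{N-1}\bigr].
\]
If Assumption~\ref{ass:growth} also holds, then $\PP(\hat K=K)\to1$.
\end{theorem}

\section{An Extension to Multichannel Hidden Markov Models}
\label{sec:HMM}

Suppose now that component $k$ has a hidden chain on a finite set $\mathcal H$, with an irreducible aperiodic transition matrix $R_k$ and any initial law. Given the hidden path, the letters are independent, and state $h$ emits the letter $b$ with probability $e_k(h,b)$. Multichannel data are the case where $\Sigma$ is a product of alphabets and the costs are weighted sums of costs on the channels.

\begin{theorem}[Hidden Markov components]
\label{thm:HMM}
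Proposition~\ref{prop:pair} and Theorems~\ref{thm:HC}, \ref{thm:PAM} and~\ref{thm:K} hold for the observed strings of this model, with the mixing times and stationary laws taken to be those of the hidden chains.
\end{theorem}

This contains \cite[Theorem~4.2]{khalifa}.

\section{Proofs}
\label{sec:proofs}

We use two textbook facts.
\begin{itemize}[leftmargin=*]
\item \emph{Hoeffding's lemma}~\cite{hoeffding}. If $V$ takes values in an interval of length $\ell$, then $\E e^{\lambda(V-\E V)}\le e^{\lambda^2\ell^2/8}$ for all $\lambda\in\R$. Its standard consequence is $\PP(\mathrm{Bin}(N,p)\le N(p-t))\le e^{-2Nt^2}$ for $t>0$.
\item \emph{Fekete's lemma}~\cite{fekete}. If $0\le a_{n+m}\le a_n+a_m$ for all $n,m\ge1$, then $a_n/n\to\inf_ma_m/m$.
\end{itemize}
We write $\osc f:=\max f-\min f$. For laws $\alpha,\beta$ on a finite set, $|\alpha(f)-\beta(f)|\le\|\alpha-\beta\|_{\TV}\osc f$.

\subsection{Proofs for Section~\ref{sec:OM}}

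\begin{proof}[Proof of Lemma~\ref{lem:lip}]
We use induction on $n$, for all $f$ and all initial laws at once. If $n\le\tau$, then $\osc f\le Mn$. This gives (i), and it gives (ii) by Hoeffding's lemma, since $n^2\le\tau n$. Let $n>\tau$, and write the argument of $f$ as $(y,z)\in S^\tau\times S^{n-\tau}$.

\emph{(i)} The function $g(z):=\min_yf(y,z)$ is $M$-Lipschitz, and $g(z)\le f(y,z)\le g(z)+M\tau$. By induction, the mean of $g$ has oscillation at most $2M\tau$ as a function of the starting state. The two laws $\mu P^\tau$ and $\nu P^\tau$ of $X_{\tau+1}$ are within $1/4$ of $\pi$ in total variation, hence within $1/2$ of each other. Therefore
\[
\E_\mu f-\E_\nu f\le M\tau+\E_{\mu P^\tau}g-\E_{\nu P^\tau}g\le M\tau+\tfrac12\cdot2M\tau=2M\tau,
\]
and the same holds with $\mu$ and $\nu$ exchanged.

\emph{(ii)} Given $X_{1:\tau}=y$, the rest of the chain starts from the law $P(y_\tau,\cdot)$. The conditional mean of $f$ is thus $h(y):=\E_{P(y_\tau,\cdot)}f(y,\cdot)$. Changing $y$ alters the function $f(y,\cdot)$ by at most $M\tau$. It also alters the starting law, which by (i) moves the mean by at most $2M\tau$. Hence $\osc h\le3M\tau$. Apply the induction hypothesis conditionally on $X_{1:\tau}$, and then Hoeffding's lemma to $h(X_{1:\tau})$:
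\[
\E_\mu\, e^{\lambda(f-\E_\mu f)}
\le e^{\frac98\lambda^2M^2\tau(n-\tau)}\;\E_\mu\, e^{\lambda(h-\E_\mu h)}
\le e^{\frac98\lambda^2M^2\tau(n-\tau)}\,e^{\frac98\lambda^2M^2\tau^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
\emph{(i)} By~\eqref{eq:sub} and stationarity, the sequence $a_n:=\E_{\pi,\pi'}[D_n]$ is subadditive. So $a_n/n\to\gamma(P,Q)$ by Fekete's lemma. Changing the two initial laws one at a time, we get $|\E D_n-a_n|\le4M\tau$ from~\eqref{eq:lip} and Lemma~\ref{lem:lip}(i).

\emph{(ii)} The function $F(y):=\E\,\dom(X_{1:n},y)$ is $M$-Lipschitz, and
\[
D_n-\E D_n=\bigl(D_n-F(Y_{1:n})\bigr)+\bigl(F(Y_{1:n})-\E F(Y_{1:n})\bigr).
\]
Apply Lemma~\ref{lem:lip}(ii) to the first term conditionally on $Y$, and then to the second term. This gives
\[
\E\, e^{\lambda(D_n-\E D_n)}\le e^{\frac94\lambda^2M^2\tau n}=e^{\lambda^2Cn/16}.
\]
Markov's inequality with $\lambda=\pm8s/C$ yields (ii). Almost sure convergence follows from (i), (ii) and the Borel--Cantelli lemma.
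\end{proof}

\subsection{Proofs for Section~\ref{sec:clustering}}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Condition on the labels, and sum the bound of Proposition~\ref{prop:pair}(ii) over the $\binom N2$ pairs. For~\eqref{eq:uv}, take $u:=\max_k\Gamma^{(n)}_{kk}+s$ and $v:=\min_{k\ne k'}\Gamma^{(n)}_{kk'}-s$. The case $i=j$ is included, since $\hat\gamma_n(i,i)=0<u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HC}]
\emph{(i)} Take $s:=\eta_n/2$, so that $u=v$. Suppose that $\mathcal E(s)$ holds and that no class is empty. By Lemma~\ref{lem:uniform}, this fails with at most the stated probability.

Consider a partition that refines $\mathcal P^\star$ and has more than $K$ blocks. Two of its blocks lie in the same class, and their linkage is less than $u$ by~\eqref{eq:uv}. Blocks in different classes have linkage greater than $u$. The next merge therefore takes place inside a class. By induction, $\widehat{\mathcal P}^L$ refines $\mathcal P^\star$. Both have $K$ blocks, so they are equal.

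\emph{(ii)} By~\eqref{eq:B}, $\eta_n\ge3\eta/4$. Hence $\eta_n^2>\eta^2/2>2\varepsilon^2$, and (ii) follows from (i) and $C\le C^\star$.

Consistency follows from (i), since $\eta_n\to\eta>0$, $N\to\infty$ and $\log N=o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:PAM}]
\emph{(i)} Take $s:=\wmin\eta_n/4$, so that $u<v$. Suppose that $\mathcal E(s)$ holds and that $|G_k|\ge\wmin N/2$ for all $k$. By Lemma~\ref{lem:uniform} and the binomial bound, this fails with at most the stated probability.

Assume that, when PAM stops, some class $G_k$ has no medoid. Then two medoids $m\ne m'$ share another class. Exchange $m'$ for any $j\in G_k$, and split the points into two groups.
\begin{itemize}[leftmargin=*]
\item The points of $G_k\cup\{m'\}$ had total cost greater than $|G_k|\,v$. After the exchange, $j$ costs nothing, and each of the other $|G_k|$ points has a medoid in its own class. Their total cost is now less than $|G_k|\,u$.
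\item Any other point $i$ sees its cost rise by at most $2s$. For $i=m$ the cost stays zero. For $i\ne m$, the distances $\hat\gamma_n(i,m)$ and $\hat\gamma_n(i,m')$ are within $s$ of the same mean, so $m$ can stand in for $m'$.
\end{itemize}
The change in total cost is therefore strictly less than
\[
-|G_k|(\eta_n-2s)+2s(N-|G_k|)=2sN-\eta_n|G_k|\le0.
\]
This contradicts the stopping rule. So each of the $K$ classes contains exactly one medoid. By~\eqref{eq:uv}, each point is assigned to the medoid of its own class.

\emph{(ii)} Here $b_n<\eta/2$, so $\eta_n\ge3\eta/4$ by~\eqref{eq:B}. Hence $\wmin^2\eta_n^2/4>\wmin^2\eta^2/8>2(r-b_n)^2$, and (ii) follows from (i) and $C\le C^\star$.

Consistency follows from (i) as before.
\end{proof}

This completes the proof of the two main theorems.

\begin{proof}[Proof of Theorem~\ref{thm:K}]
Let $x_0>0$ be the solution of $\psi(x_0)+2x_0^{3/8}=\eta$. Choose $n_0$ so large that also $\eta_n\ge\eta-\frac12x_0^{3/8}$ for all $n\ge n_0$. Condition~\eqref{eq:Kcond} forces $x<x_0$ and $b_n<\eta/2$, so $n>n_0$ by~\eqref{eq:B}. With $s:=\frac34x^{3/8}$, we obtain
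\[
\psi(x)+2s<\psi(x_0)+\tfrac32x_0^{3/8}\le\eta_n.
\]
Suppose that $\mathcal E(s)$ holds and that every class has at least two points. Since $4s^2\ge2x^{3/4}$, this fails with at most the stated probability.

If $Z_i=Z_j$, then $\rho(i,j)\le2s$, because the distances being compared have the same means. If $Z_i\ne Z_j$, take $\ell\ne i$ in the class of $i$. Then~\eqref{eq:uv} gives $\rho(i,j)>\eta_n-2s>\psi(x)$. Thus $\kappa(2s)\le K\le\kappa(\psi(x))$. As $2\le K\le N/2$, and $\rho\le M$ by~\eqref{eq:lip}, it follows that
\[
h_{\lfloor N/2\rfloor}\le2s,\qquad\psi(x)<h_{N-1}\le M.
\]
By the definition of $\psi$,
\[
2s\le2x^{3/8}\le\psi(x)\,x^{1/4}\le a\le\max\bigl\{\sqrt{2sM},\,Mx^{1/4}\bigr\}\le\psi(x).
\]
Since $\kappa$ is non-increasing, $\hat K=\kappa(a)=K$.

Under Assumption~\ref{ass:growth}, $x\to0$, so~\eqref{eq:Kcond} holds for large $n$. The bound tends to zero because $N\to\infty$ and $x^{3/4}n=x^{-1/4}\log N$.
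\end{proof}

\subsection{Proofs for Section~\ref{sec:HMM}}

\begin{proof}[Proof of Theorem~\ref{thm:HMM}]
We use the standard passage to the joint chain; see~\cite{paulin,houdre}. The pairs (hidden state, letter) form a Markov chain on $S:=\mathcal H\times\Sigma$. For $t\ge1$, its $t$-step transition probability from $(h,b)$ to $(h',b')$ is $R_k^t(h,h')\,e_k(h',b')$. If $\pi_k$ is stationary for $R_k$, then $\pi_k(h')\,e_k(h',b')$ is stationary for the joint chain. Summing over $b'$ shows that the two chains are at the same total variation distance from stationarity after $t$ steps. So the joint chain mixes in $\tau$ steps whenever $R_k$ does.

Define the distance between two strings over $S$ as the OM distance between their strings of letters. It is non-negative and symmetric, vanishes on the diagonal, and satisfies~\eqref{eq:lip} and~\eqref{eq:sub}. The proofs above use no other property of the distance or of the transition matrices, so they apply with $S$ in place of $\Sigma$.
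\end{proof}

\end{document}
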